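# The Shape of Finite Sample Smeariness on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eltzner, Hundrieser and Huckemann showed that the modulation $\mathfrak m_n$ of the Fréchet mean of a nonsmeary, rotationally symmetric distribution on $\mathbb S^m$ has a limit greater than one. We study the curve $n\mapsto\mathfrak m_n$ leading to this limit. In a cap of universal radius, every distribution not carried by a great circle satisfies $1=\mathfrak m_1<\mathfrak m_2<\cdots$. Without concentration or symmetry, $\mathfrak m_n$ has an expansion in integer powers of $1/n$ up to order $m-1$, even with a smooth positive density at the antipode of the mean. Under rotational symmetry we compute the $1/n$ term. This yields the exact support radius beyond which the curve can approach its limit from above. For $m\ge3$ the curve of every Fisher distribution is eventually increasing, whereas on $\mathbb S^2$ diffuse Fisher distributions overshoot their limit.

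## 1 Introduction

The modulation $\mathfrak m_n$ compares the mean squared error of a sample Fréchet mean with that of a Euclidean average. It is unbounded for *smeary* distributions (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). Bounded modulation exceeding one is called *finite sample smeariness* (FSS). On the circle, the modulation may rise and then return to one (Hundrieser et al., 2020). On higher-dimensional spheres, Eltzner et al. (2021) proved that its limit exceeds one for all nonsmeary, rotationally symmetric distributions.

Distributions without symmetry are treated by Tran et al. (2021) and Pal (2026a, Theorem 5.4). The latter assumes a density vanishing near the antipode, a central limit theorem and a uniform moment bound. Pal (2026b) finds the support radii at which smeariness becomes possible, and Hotz et al. (2024) prove a central limit theorem with mass near the cut locus. These results concern the limit. For fixed $n$, Pennec (2019) expands the modulation as the support shrinks. His remainder is controlled in the diameter of the support, which does not suffice to compare consecutive sample sizes for all $n$. Thus these results do not decide whether the limit is the largest value of the modulation, that is, whether the asymptotic variance is a conservative substitute for the actual one.

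We sharpen the theorem of Eltzner et al. (2021) in two ways. For concentrated distributions, the modulation increases with every observation (Theorem 4). For spread-out distributions we obtain an asymptotic expansion (Theorem 6), whose second term is explicit under rotational symmetry (Theorem 7). Its sign is then determined for small enough caps, with the sharp radius, and for Fisher distributions (Theorems 8 and 9). The expansion requires smoothness of the law near the antipode of the mean, and nowhere else.

## 2 The Modulation Curve on Spheres

Throughout, $m\ge2$, $d$ is the geodesic distance on the unit sphere $\mathbb S^m$, and $X_1,X_2,\ldots$ are independent copies of a random point $X\in\mathbb S^m$. Put
$$F(p)=\mathbb E[d(p,X)^2],\qquad F_n(p)=\frac1n\sum_{i=1}^nd(p,X_i)^2 .$$

**Assumptions 1.** $X$ is not almost surely constant, $F$ has a unique global minimizer $\mu$, and $\hat\mu_n$ is a measurable, possibly randomized, choice of a global minimizer of $F_n$.

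These assumptions are in force from now on. We use normal coordinates at $\mu$ and write $v=\log_\mu X$, $v_i=\log_\mu X_i$ and $\hat x=\log_\mu\hat\mu_n$, with any vector of length $\pi$ as the logarithm of $-\mu$. Then $\mathbb Ev=0$. Let $\Sigma=\mathbb E[vv^T]$ and $V=F(\mu)=\operatorname{tr}\Sigma$. A bar denotes a sample average.

**Definition 2.** With $V_n=\mathbb E|\hat x|^2$, the *modulation* is $\mathfrak m_n=nV_n/V$. Its limit, if it exists, is $\mathfrak m_\infty$. We call $X$ *smeary* if $\sup_n\mathfrak m_n=\infty$, and *Type I FSS* if $1<\mathfrak m_\infty<\infty$. We say that $X$ *overshoots* if $\mathfrak m_n>\mathfrak m_\infty$ for all large $n$.

The result to be improved is the following.

**Theorem 3** (Eltzner et al., 2021, Theorem 6). *If $X$ is nonsmeary and its law is invariant under rotations about $\mu$, then $X$ is Type I FSS.*

We shall use that a probability measure supported in an open ball of radius less than $\pi/2$ has a unique Fréchet mean, which lies in that ball (Afsari, 2011).

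## 3 Does Every Observation Increase the Modulation?

For concentrated distributions it does, without any symmetry or density. Set
$$\Lambda=\mathbb E|v_1\wedge v_2|^2=V^2-\operatorname{tr}\Sigma^2 .$$
This vanishes exactly when $X$ is carried by a great circle through $\mu$. The leading term below is that of Pennec (2019). The new point is that the error is relative, uniformly in $n$, $m$ and the distribution.

**Theorem 4.** *There are absolute constants $r_0,C>0$ with $Cr_0^2<1$ such that, if $d(X,\mu)\le r\le r_0$ almost surely, then for all $n\ge1$*
$$\mathfrak m_{n+1}-\mathfrak m_n=\frac{2\Lambda}{3V\,n(n+1)}\,(1+\delta_n),\qquad|\delta_n|\le Cr^2 .$$
*Hence either $X$ is carried by a great circle and $\mathfrak m_n\equiv1$, or*
$$1=\mathfrak m_1<\mathfrak m_2<\mathfrak m_3<\dots<\mathfrak m_\infty<\infty .$$

*Proof.* **Step 1: a series for the sample mean.** The function $\arccos^2$ is analytic at $1$. By the cosine rule, $\frac12d(\exp_\mu x,\exp_\mu v)^2$ is therefore a convergent power series in $|x|^2,\langle x,v\rangle,|v|^2$, with coefficients independent of $m$. Its gradient in $x$ is $x-v-N(x,v)$, where
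$$N(x,v)=\tfrac13\big(|v|^2x-\langle x,v\rangle v\big)+\text{terms of degree at least }5 .$$
Since $N(0,v)=N(x,0)=0$, every monomial of $N$ contains both $x$ and $v$. We have $|\hat x|\le r$ and
$$\hat x=\frac1n\sum_{i=1}^n\big(v_i+N(\hat x,v_i)\big).$$
For small $r_0$ the right side is a contraction of the ball of radius $2r$.

Iteration gives a series indexed by rooted trees, in which every vertex has its own averaging index $i$. A leaf carries $v_i$. An inner vertex carries a monomial of $N(\cdot,v_i)$ and has one child for each occurrence of $x$. Obtain $N^*(y,t)$ from $N$ by taking moduli of the coefficients and replacing $x,v$ by scalars $y,t$. The tree series is majorized by the solution of $y=t+N^*(y,t)$, which is analytic at $t=0$ by the implicit function theorem. Consequently, for small $r_0$,
$$|\hat x|^2=\sum_{j\ge1}U_j,\qquad U_j=\sum_{M\in\mathcal M_j}\gamma_M\,n^{-l}\sum_{i_1,\dots,i_l=1}^nM(v_{i_1},\dots,v_{i_l}).\tag{1}$$
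Here $M$ is a product of $j$ inner products in $l=l(M)\le2j$ variables. Every variable occurs, and the first, chosen to be a leaf, occurs exactly once. The families $\mathcal M_j$ and the coefficients do not depend on $n$ or $m$, and $\sum_{\mathcal M_j}|\gamma_M|\le C_0^j$ with an absolute constant $C_0$.

The first terms are $U_1=|\bar v|^2$ and $U_2=\frac2{3n}\sum_i|\bar v\wedge v_i|^2$, so
$$n\,\mathbb EU_1=V,\qquad n\,\mathbb EU_2=\tfrac23\left(1-\tfrac1n\right)\Lambda .\tag{2}$$

**Step 2: extracting the factor $\Lambda$.** Let $v'$ be the projection of $v$ onto a leading eigenvector of $\Sigma$. Put $v''=v-v'$ and $W=\mathbb E|v''|^2$. Then $VW\le\Lambda$.

Let $j\ge3$. For collinear data $\hat x=\bar v$, so $U_j$ vanishes on such data by homogeneity. Applied to samples with only one nonzero vector, this allows us to delete the terms with $i_1=\dots=i_l$ from (1). Applied to $v_1',\dots,v_n'$, it then allows us to replace $M(v_{i_1},\ldots)$ by
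$$M(v_{i_1},\dots,v_{i_l})-M(v'_{i_1},\dots,v'_{i_l}).\tag{3}$$
The expectation of (3) depends only on the partition $\Pi$ of $\{1,\dots,l\}$ into classes of equal indices. Call it $a_M(\Pi)$, and set $a_M(\Pi)=0$ for the one-block partition.

If some observation occurs exactly once in the product, then $a_M(\Pi)=0$. In all remaining cases at least two observations occur, each at least twice. Telescope (3) using $\langle v_a,v_b\rangle-\langle v_a',v_b'\rangle=\langle v_a'',v_b''\rangle$. Each of the $j$ resulting terms is bounded by
$$|v_a''|^2|v_b|^2r^{2j-4}\qquad\text{or}\qquad|v_a''||v_a|\,|v_b''||v_b|\,r^{2j-4}$$
for some $a\ne b$. Independence and the Cauchy–Schwarz inequality give $|a_M(\Pi)|\le j\,r^{2j-4}\Lambda$.

**Step 3: dependence on $n$.** Let $P_n$ be the law of the partition of $\{2,\dots,l\}$ generated by independent uniform indices in $\{1,\dots,n\}$. The first index joins each existing block with probability $1/n$, and contributes zero if it joins none. Thus
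$$n\,\mathbb EU_j=\sum_M\gamma_M\int\tilde a_M\,dP_n,\qquad|\tilde a_M|\le2j^2r^{2j-4}\Lambda,$$
with $\tilde a_M$ independent of $n$.

A partition with $b$ blocks has probability $P_n(\Pi)=n^{b-l+1}\prod_{i<b}(1-i/n)$. Hence
$$P_{n+1}(\Pi)\ge\Big(1-\frac{l-1-b}{n+1}\Big)P_n(\Pi).$$
The number $l-1-b$ is at most the number of pairs of equal indices, whose mean is at most $2j^2/n$. So the total variation distance between $P_n$ and $P_{n+1}$ is at most $2j^2/(n(n+1))$. The change of $\sum_{j\ge3}n\,\mathbb EU_j$ from $n$ to $n+1$ therefore has modulus at most
$$\frac{\Lambda}{n(n+1)}\sum_{j\ge3}8j^4C_0^jr^{2j-4}.$$
Together with (2), this proves the theorem. ∎

## 4 Expanding the Modulation with Mass near the Antipode

**Assumption 5.** On some neighborhood of $-\mu$ the law of $X$ has a $C^\infty$ density, which may be zero.

As shown below, $F$ is then smooth near $\mu$. We write $H=\frac12\operatorname{Hess}F(\mu)$.

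Classical expansions of M-estimators (Bhattacharya and Ghosh, 1978; Withers and Nadarajah, 2011) require moments of derivatives of the loss. These fail if the density at $-\mu$ is positive. On $\mathbb S^2$, even the Hessian of $d(\cdot,X)^2$ has infinite variance. We instead count solutions of the estimating equation, an idea used for densities of M-estimators by Skovgaard (1990) and Almudevar et al. (2000). Counting with signs, we only need *minors* of the Hessian, and these are integrable.

**Theorem 6.** *Let Assumption 5 hold and let $H$ be positive definite. There are real numbers $c_j$, with $c_0=\operatorname{tr}(H^{-1}\Sigma H^{-1})/V$, such that for every $\eta>0$*
$$\mathfrak m_n=c_0+\frac{c_1}n+\dots+\frac{c_{m-1}}{n^{m-1}}+O\big(n^{-m+1/2+\eta}\big).$$
*If $-\mu$ is not in the support of $X$, then $\mathfrak m_n=\sum_{j<N}c_jn^{-j}+O(n^{-N})$ for every $N$.*

We use the stationary phase theorem in the following form (Hörmander, 1990, Theorem 7.7.5). Let $g\in C_c^\infty(\mathbb R^{2m})$, and let $\Phi$ be smooth near its support with $\operatorname{Im}\Phi\ge0$. Suppose that $\Phi$ vanishes at a nondegenerate critical point $z_0$ and that $|z-z_0|\le C|\nabla\Phi(z)|$. Then $\int g\,e^{in\Phi}$ has an asymptotic expansion in $n^{-m},n^{-m-1},\dots$. The coefficients and remainder constants stay bounded if $C$ and the domain are fixed and $g,\Phi$ range over bounded sets in $C^\infty$.

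*Proof.* **Step 1: smoothing the loss.** Let $B$ be a small ball about $0\in\mathbb R^m$. For $x\in B$ and $q\in\mathbb S^m$ put $u=u(x,q)=d(\exp_\mu x,-q)$. Fix a smooth, even, convex function $\omega$ with $\omega(t)=|t|$ for $|t|\ge1$. For small $\varepsilon>0$ define
$$\rho_\varepsilon(x,q)=\tfrac12(\pi^2+u^2)-\pi\varepsilon\,\omega(u/\varepsilon),\qquad\psi_\varepsilon=\nabla_x\rho_\varepsilon .$$
This loss is smooth and equals $\frac12d(\exp_\mu x,q)^2$ where $u\ge\varepsilon$. Its Riemannian Hessian has the eigenvalue $1-\pi\omega''(u/\varepsilon)/\varepsilon$ once and the eigenvalue $(u-\pi\omega'(u/\varepsilon))\cot u$ with multiplicity $m-1$. In coordinates it differs from $D\psi_\varepsilon$ by a bounded matrix. Thus, uniformly in $\varepsilon$,
$$D\psi_\varepsilon\preceq C_*I,\qquad|\text{any minor of }D\psi_\varepsilon|\le C\big(u^{1-m}+\varepsilon^{-m}1_{u\le\varepsilon}\big).\tag{4}$$
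In particular, the minors are bounded in $L^1(dq)$. Direct differentiation also gives
$$|D^j\psi_\varepsilon|\le C_j(\varepsilon+u)^{-j}\qquad(j\ge0).\tag{5}$$

For every minor $M$, including $M=1$, we claim that
$$(x,t)\mapsto\mathbb E\big[e^{i\langle t,\psi_\varepsilon(x,X)\rangle}M(D\psi_\varepsilon(x,X))\big]\tag{6}$$
is bounded in $C^\infty(B\times\{|t|\le1\})$, uniformly in $\varepsilon$. Split the law of $X$ into a part supported away from $-\exp_\mu B$, for which this is clear, and a part with a smooth density $f$. Choose rotations $R_x$, smooth in $x$, with $R_x\mu=\exp_\mu x$, and substitute $q=R_xq'$. By invariance of the loss and the chain rule,
$$\psi_\varepsilon(x,R_xq')=J_x^T\psi_\varepsilon(0,q'),\qquad D\psi_\varepsilon(x,R_xq')=J_x^TD\psi_\varepsilon(0,q')J_x+J'_x\psi_\varepsilon(0,q'),$$
with tensors $J_x,J_x'$ that are smooth in $x$ and independent of $\varepsilon$ and $q'$. The integrand is now a linear combination of minors of $D\psi_\varepsilon(0,q')$. Its coefficients, which include $f(R_xq')$, have uniformly bounded derivatives in $(x,t)$. This proves the claim.

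The same substitution and dominated convergence show that $F$ is smooth near $\mu$ and that, as $\varepsilon\to0$,
$$\mathbb E\rho_\varepsilon(\cdot,X)\to F/2,\qquad\mathbb E\|\operatorname{grad}\rho_\varepsilon(\cdot,X)\|^2\to F\qquad\text{in }C^\infty(B).\tag{7}$$
The second limit uses the Riemannian identity $\|\operatorname{grad}\frac12d^2\|^2=d^2$.

Fix $a>0$ with $H\succeq8aI$. After shrinking $B$, the map $G_\varepsilon=\mathbb E\psi_\varepsilon(\cdot,X)$ satisfies $\|DG_\varepsilon-H\|\le a$ on $B$ for small $\varepsilon$. It has a unique zero $x_\varepsilon$, and $x_\varepsilon\to0$.

**Step 2: a signed count.** Choose $\phi\in C_c^\infty(B)$ with $\phi(x)=|x|^2$ on $B/2$. Let $K(y)=(2\pi)^{-m}\int e^{i\langle t,y\rangle}\hat K(t)\,dt$, where $\hat K$ is an even smooth cutoff with small support, equal to one near $0$. Then $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. Define
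$$S(x)=\sum_{i=1}^n\psi_\varepsilon(x,X_i),\qquad T=\int_B\phi(x)\,K(S(x))\det DS(x)\,dx .$$

By multilinearity and Laplace expansion, $\det DS$ is a sum of products of at most $m$ minors belonging to distinct observations. Put $\chi(x,t)=\mathbb Ee^{i\langle t,\psi_\varepsilon(x,X)\rangle}$, which is close to one for $t$ in the support of $\hat K$. Independence and (6) give
$$\mathbb ET=\sum_{l=1}^mn^l\iint g_{l,\varepsilon}(x,t)\,\chi(x,t)^n\,dx\,dt,$$
where the $g_{l,\varepsilon}$ are supported in $\operatorname{supp}\phi\times\operatorname{supp}\hat K$ and are uniformly bounded in $C^\infty$.

The phase $\Phi=-i\log\chi$ has nonnegative imaginary part and vanishes at $t=0$. Moreover,
$$\partial_x\Phi=DG_\varepsilon(x)t+O(|t|^2),\qquad\partial_t\Phi=G_\varepsilon(x)+O(|t|).$$
So $(x_\varepsilon,0)$ is a nondegenerate critical point, and $|x-x_\varepsilon|+|t|\le C|\nabla\Phi|$ for small $|t|$. Stationary phase yields, for every $N$,
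$$\mathbb ET=\sum_{j=0}^{N}b_j(\varepsilon)n^{-j}+O(n^{-N-1}),\tag{8}$$
with coefficients and remainder constant bounded uniformly in $\varepsilon$.

**Step 3: localization.** Let $\lambda=n^\sigma$, with $0<\sigma<1/10$ arbitrarily small. Call a quantity *negligible* if it is $O(n^{-N})$ for every $N$. Call an event *typical* if its complement has negligible probability. Let $\hat x^{(i)}$ be the coordinate of a sample mean chosen as a function of the observations other than $X_i$.

A sample mean is never antipodal to one of its data points. Indeed, at such a point the symmetric second differences of the sample Fréchet function are negative for small steps. Hence, for each $n$ and all sufficiently small $\varepsilon\le1/n$, with probability at least $1-e^{-n}$ we have
$$S(\hat x)=0,\qquad S(\hat x^{(i)})=\psi_\varepsilon(\hat x^{(i)},X_i)\quad\text{for all }i,$$
provided these points lie in $B$. All estimates below are uniform over such $\varepsilon$.

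By uniqueness of $\mu$ and Hoeffding's inequality on a finite net, typically all these points lie in $B/4$. Since $\mathbb ES(0)=O(n\varepsilon^m)$, typically $|S(0)|\le\lambda\sqrt n$ as well. We claim that typically, for all $x,x'\in B$,
$$|S(x)-S(x')-nH(x-x')|\le2an|x-x'|+\lambda,\tag{9}$$
$$\sum_{i}\min\Big\{1,\frac{\lambda^3}{n\,u(x,X_i)}\Big\}\le C\lambda^3 .\tag{10}$$

To see this, note that $\mathbb E[1/u(x,X)]\le C$, because $m\ge2$, and that by (5)
$$|\psi_\varepsilon(x,q)-\psi_\varepsilon(x',q)|\le C\min\{1,|x-x'|/u(x,q)\}.$$
These increments are therefore bounded and have variance at most $C|x-x'|$. By Bernstein's inequality, their sum deviates from its mean by more than $an|x-x'|+\lambda/2$ with probability at most $Ce^{-c\lambda}$. Take a union bound over a $1/n$-net of $B$. Within distance $1/n$ of a net point $x$, the map $S$ varies by at most $C\sum_i\min\{1,1/(nu(x,X_i))\}$. This sum has bounded mean, so typically it is below $\lambda/8$ at all net points. This proves (9). The sum in (10) has mean $O(\lambda^3)$ and changes by at most a factor two over distance $1/n$, so the same argument applies.

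From (9) we obtain, typically,
$$|S(x)|\ge6an|x-\hat x|-\lambda,\qquad|\hat x|\le C\lambda n^{-1/2},\qquad|\hat x-\hat x^{(i)}|\le C\lambda/n .\tag{11}$$

**Step 4: comparing $T$ with $|\hat x|^2$.** By (4), $|\det DS|\le\det(2C_*nI-DS)$. The right side is the Jacobian of the injective map $x\mapsto2C_*nx-S(x)$. Hence $\int_B|\det DS|\le Cn^m$ for every sample, and atypical events contribute negligibly to $\mathbb ET$.

On the typical event put $\Psi(\xi)=S(\hat x+\xi/n)$ and $\Omega=\{|\xi|\le\lambda^2\}$. The same Jacobian argument and (9) give $\int_\Omega|\det D\Psi|\le C\lambda^{2m}$. By (11) and the decay of $K$, up to a negligible error,
$$T=\int_\Omega|\hat x+\xi/n|^2\,K(\Psi(\xi))\det D\Psi(\xi)\,d\xi .\tag{12}$$
On $\partial\Omega$, the linear homotopy from $\Psi$ to $H$ avoids the ball $\{|y|<a\lambda^2\}$. So $\Psi$ has degree one over this ball, and $\int_\Omega K(\Psi)\det D\Psi-1$ is negligible. It follows that
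$$\big|T-|\hat x|^2\big|\le C\lambda^{2m+3}n^{-3/2}.\tag{13}$$

Suppose in addition that $u(\hat x,X_i)\ge\lambda^3/n$ for all $i$. Then (5) and (10) give
$$|D^j\Psi|\le C_j\lambda^{3-3j}\quad\text{on }\Omega\qquad(j\ge1).\tag{14}$$
Taylor's formula and (9), applied at $|\xi|=\lambda^2$, now show that $\|D\Psi-H\|\le3a$ on $\Omega$ for large $n$. Thus $\Psi$ is an orientation preserving diffeomorphism onto its image, and its inverse satisfies bounds of the form (14). Up to a negligible error, (12) equals
$$\int_{|y|<a\lambda^2}\big|\hat x+\Psi^{-1}(y)/n\big|^2K(y)\,dy .$$
The $j$-th derivatives of the first factor are $O(\lambda^{-3j})$. Expanding it at $y=0$ to arbitrary order and using the moments of $K$, we see that $T-|\hat x|^2$ is negligible.

If the additional condition fails, then $u(\hat x^{(i)},X_i)\le C\lambda^3/n$ for some $i$, by (11). Since $\hat x^{(i)}$ is independent of $X_i$, this has probability $O(\lambda^{3m}n^{1-m})$. With (13) we conclude that
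$$|V_n-\mathbb ET|\le C\lambda^{5m+3}n^{-m-1/2}.$$
If $-\mu$ is outside the support, the additional condition holds on the typical event, and $V_n-\mathbb ET$ is negligible.

**Step 5: conclusion.** Let $\varepsilon\to0$ along a sequence on which every $b_j(\varepsilon)$ converges, say to $b_j$. Then (8) becomes an expansion of $V_n$ with the errors just obtained. Finally, (9) gives, typically,
$$|S(0)+nH\hat x|\le2an|\hat x|+\lambda,\tag{15}$$
where $a$ can be made arbitrarily small by shrinking $B$. Hence $\sqrt n\,\hat x+H^{-1}S(0)/\sqrt n\to0$ in $L^2$. Therefore $b_0=0$ and $b_1=\operatorname{tr}(H^{-1}\Sigma H^{-1})$, and the theorem holds with $c_j=b_{j+1}/V$. ∎

## 5 Finite Sample Smeariness to Second Order

Let $\Delta$ be the Laplace–Beltrami operator. Write $\theta=d(X,\mu)$ and
$$k(\theta)=1-\theta\cot\theta=\sum_{j\ge1}2\zeta(2j)\Big(\frac\theta\pi\Big)^{2j},\qquad\ell=1-\frac{m-1}m\,k,\qquad w=\frac{k}{\theta^2}.\tag{16}$$
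The Laplacian of half the squared distance is $m\ell$.

**Theorem 7.** *Let $X$ be nonsmeary and rotationally symmetric about $\mu$, and let Assumption 5 hold. Then $h=\mathbb E\ell(\theta)\in(0,1)$ and, for every $\eta>0$,*
$$\mathfrak m_n=\frac1{h^2}+\frac{(m-1)V}{m\,h^4}\cdot\frac Jn+O(n^{-3/2+\eta}),$$
*where*
$$J=\frac{h\,\mathbb Ek(\theta)}V+Q-\frac53,\qquad Q=-\frac{\Delta^2F(\mu)}{(m-1)\,\Delta F(\mu)} .$$
*Thus $X$ overshoots if $J>0$, and $\mathfrak m_n<\mathfrak m_\infty$ for large $n$ if $J<0$.*

*If $m\ge3$, or if $-\mu$ is outside the support, the remainder is $O(n^{-2})$. In these cases $\mathfrak m_n$ is eventually strictly decreasing if $J>0$ and eventually strictly increasing if $J<0$.*

*Proof.* The region $u\le\varepsilon$ contributes $O(\varepsilon^{m-1})$ to $\mathbb E\Delta\rho_\varepsilon$. So (7) and symmetry give $H=hI$, and $0\le h<1$. The derivation of (15) did not use that $H$ is positive definite. If $h=0$, it gives $\liminf nV_n\ge V/(4a^2)$ for every $a>0$, so that $X$ is smeary. Hence $h>0$ and Theorem 6 applies.

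It remains to compute $b_2$. Fix $\varepsilon$, on which constants may now depend. By symmetry $x_\varepsilon=0$. Typically $\|DS/n-H\|\le2a$ on $B$, and $S$ has a unique zero $\tilde x=O(\lambda n^{-1/2})$. Since $|D^jS|\le C_jn$, both (9) and (14) hold, with $\Psi$ centered at $\tilde x$. By Step 4, $T-|\tilde x|^2$ is typically negligible.

Expand
$$\psi_\varepsilon(x,X)=-Y+Ax+\tfrac12L[x,x]+O(|x|^3),$$
where $A$ is a symmetric matrix and $L$ a symmetric 3-tensor. By symmetry, $\mathbb EY$, $\mathbb EL$ and $\mathbb E[A\otimes Y]$ vanish, and
$$\mathbb E[YY^T]=s_\varepsilon I,\qquad G_\varepsilon(x)=h_\varepsilon x+\beta_\varepsilon|x|^2x+O(|x|^5).$$
We drop the subscript $\varepsilon$ up to (17). Put $z=\bar Y/h$ and $\tilde A=\bar A-hI$. Centered averages are typically $O(\lambda n^{-1/2})$, so solving $S(\tilde x)=0$ by iteration gives
$$\tilde x=z-\frac{\tilde Az}h+\frac{\tilde A^2z}{h^2}-\frac{\bar L[z,z]}{2h}-\frac{\beta|z|^2z}h+O(\lambda^4n^{-2}),$$
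$$|\tilde x|^2=|z|^2-\frac{2z^T\tilde Az}h+\frac{3|\tilde Az|^2}{h^2}-\frac{\bar L[z,z,z]}h-\frac{2\beta|z|^4}h+O(\lambda^5n^{-5/2}).$$
We have $\mathbb E|z|^2=ms/(nh^2)$. Let $|A|$ be the Frobenius norm and $(e_j)$ the standard basis. Up to $O(n^{-3})$,
$$\mathbb E[z^T\tilde Az]=\frac{\mathbb E[Y^TAY]-mhs}{n^2h^2},\qquad\mathbb E|\tilde Az|^2=\frac{s\,(\mathbb E|A|^2-mh^2)}{n^2h^2},$$
$$\mathbb E\bar L[z,z,z]=\frac{3s\sum_j\mathbb EL[Y,e_j,e_j]}{n^2h^3},\qquad\mathbb E|z|^4=\frac{m(m+2)s^2}{n^2h^4}.$$
On $\mathbb S^2$ the moment $\mathbb E|A|^2$ may diverge as $\varepsilon\to0$. However, it occurs only in the combination
$$Z=\mathbb E|A|^2-\sum_j\mathbb EL[Y,e_j,e_j]=\frac12\sum_j\partial_j^2\,\mathbb E|\psi_\varepsilon(x,X)|^2\Big|_{x=0}.$$
Indeed, comparison with (8) gives
$$h^4b_2(\varepsilon)=-2h\big(\mathbb E[Y^TAY]-mhs\big)+3s\,(Z-mh^2)-\frac{2m(m+2)\beta s^2}h .\tag{17}$$

In normal coordinates the inverse metric is $I+\frac13(|x|^2I-xx^T)+O(|x|^4)$. Therefore
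$$\mathbb E\|\operatorname{grad}\rho_\varepsilon\|^2=\mathbb E|\psi_\varepsilon|^2+\tfrac13(m-1)s_\varepsilon|x|^2+O(|x|^3).$$
Now let $\varepsilon\to0$. By (7), $s_\varepsilon\to V/m$, $h_\varepsilon\to h$ and $Z\to mh-(m-1)V/3$. Likewise $\beta_\varepsilon\to\beta$, where $F=V+h|x|^2+\frac12\beta|x|^4+\cdots$. Also $\mathbb E[Y^TAY]\to V$, because $Y^TAY=\theta^2$ outside an event of probability $O(\varepsilon^m)$, on which it is $O(1/\varepsilon)$. So (17) yields
$$h^4c_1=h(1-h)-\frac{m-1}mV-\frac{2(m+2)\beta V}{mh}.$$
The radial Laplacian $\partial_r^2+(m-1)\cot r\,\partial_r$ gives
$$\Delta F(\mu)=2mh,\qquad\Delta^2F(\mu)=4m\big((m+2)\beta-\tfrac13(m-1)h\big).$$
Since $1-h=\frac{m-1}m\mathbb Ek$, we obtain $h^4c_1=\frac{m-1}mVJ$. In the last two cases of the theorem, Theorem 6 gives $\mathfrak m_n=c_0+c_1/n+c_2/n^2+o(n^{-2})$, and hence $\mathfrak m_{n+1}-\mathfrak m_n=-c_1n^{-2}+o(n^{-2})$. ∎

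Next we determine how far the support must extend for overshooting to occur. On $[0,\pi/2]$ set
$$g=k''-\frac{k'}\theta,\qquad\Gamma=\frac{kw}m+\frac g{m\ell}-\frac23 .$$
By (16), the functions $k,w,g$ are nonnegative and strictly increasing, while $\ell$ is positive and decreasing. At $\pi/2$ we have $k=g=m\ell=1$. Thus $\Gamma$ increases strictly from $-2/3$ to a positive value, and has a unique zero $\theta_m\in(0,\pi/2)$. For example, $\theta_2\approx1.40$. At $\theta_m$ we have $m\ell=\frac32g+O(1/m)$, which gives
$$\theta_m=\frac\pi2-\frac1{\pi m}+O(m^{-2}).$$

**Theorem 8.** *Let $X$ be rotationally symmetric about $\mu$.*

*(i) If $\theta\le\theta_m$ almost surely and $\mathbb P\{\theta<\theta_m\}>0$, then $\mathfrak m_n$ is eventually strictly increasing.*

*(ii) If $\theta$ is almost surely equal to a constant in $(\theta_m,\pi/2)$, then $\mathfrak m_n$ is eventually strictly decreasing. In particular, $\sup_n\mathfrak m_n>\mathfrak m_\infty>1$.*

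*Proof.* In both cases the center of symmetry is the unique mean, by Afsari's theorem. Moreover $h>0$, so $X$ is nonsmeary by Theorem 6. Differentiating under the expectation gives $Q=\mathbb E[\Delta k]/(mh)$. From $\Delta k=m\ell\,k'/\theta+g$ and $k'/\theta=1-(1-k)w$ we get
$$\ell w+\frac{\Delta k}{m\ell}-\frac53=\Gamma .$$
For constant $\theta$ this says $J=\Gamma(\theta)$, which proves (ii).

For (i) put $r=\theta_m$. Since $\mathbb Ek\le w(r)V$ and $h^2\le\mathbb E\ell^2$,
$$hJ\le\mathbb E\Big[\ell\,\big(\Gamma+\ell\,(w(r)-w)\big)\Big].$$
As $\Gamma(r)=0$, we have $g(r)/(m\ell(r))\ge\frac23-\frac2{\pi^2}>\frac25$. Hence, for $\theta\le r$,
$$\Gamma(\theta)=\Gamma(\theta)-\Gamma(r)\le-\frac{g(r)}{m\ell(r)}\cdot\frac{\ell(\theta)-\ell(r)}{\ell(\theta)}\le-\frac{k(r)-k(\theta)}5 .$$
On the other hand, $\zeta(2j)$ decreases in $j$, so (16) gives $w(r)-w(\theta)\le(k(r)-k(\theta))/\pi^2$. Since $0<\ell\le1$ and $\pi^2>5$, it follows that $J<0$. ∎

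In particular, Theorem 4 does not extend to the open hemisphere. Our last result concerns the Fisher distributions, whose densities $f\propto e^{\kappa\cos\theta}$, $\kappa>0$, are positive at the antipode.

**Theorem 9.** *For $m\ge3$ and every $\kappa>0$, the modulation of the Fisher distribution is eventually strictly increasing. For $m=2$, the Fisher distribution overshoots if $\kappa\le1/4$, whereas for every sufficiently large $\kappa$ its modulation is eventually below $\mathfrak m_\infty$.*

*Proof.* For $p\ne\mu$, let $\tau$ be the reflection exchanging $p$ and $\mu$. Then
$$F(p)-F(\mu)=\int_{d(q,\mu)<d(q,p)}\big(d(q,p)^2-d(q,\mu)^2\big)\big(f(q)-f(\tau q)\big)\,dq>0,$$
so $\mu$ is the unique mean. For $\varphi\in C^1[0,\pi]$, integration by parts gives
$$\mathbb E[\varphi'+(m-1)\varphi\cot\theta]=\kappa\,\mathbb E[\varphi\sin\theta].\tag{18}$$
Taking $\varphi=\theta$ yields $mh=\kappa\,\mathbb E[\theta\sin\theta]>0$, so Theorems 6 and 7 apply. As $\Delta$ commutes with convolution by a radial kernel,
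$$\tfrac12\Delta^2F(\mu)=\int m\ell\,\Delta f=-\int m\ell'f'=-(m-1)\kappa\,\mathbb E[k'\sin\theta].$$
The boundary term at the antipode is $O((\pi-\theta)^{m-1})$ and vanishes.

Now use $k'\sin\theta=\theta\sin\theta-k\cos\theta$ together with (18) for $\varphi=k\sin\theta$. This gives
$$Q=\frac{\mathbb E[k'\sin\theta]}{\mathbb E[\theta\sin\theta]}=\frac m{m-1}-\frac{\kappa\,\mathbb E[k\sin^2\theta]}{(m-1)\,\mathbb E[\theta\sin\theta]} .\tag{19}$$
Since $k\ge\theta^2/3$, Jensen's inequality yields $Q\le\frac m{m-1}(1-h/3)$.

The ratio $\mathbb Ek/V$ is the mean of the increasing function $w$ under the weight $\theta^2e^{\kappa\cos\theta}$. Its derivative in $\kappa$ is the covariance of $w$ and $\cos\theta$ under this weight, which is negative. At $\kappa=0$ we have $\mathbb Ek=m/(m-1)$, because $h=0$, and $V\ge(\mathbb E\theta)^2=\pi^2/4$. Therefore, for $m\ge3$,
$$J\le\frac m{m-1}\Big(1+h\Big(\frac4{\pi^2}-\frac13\Big)\Big)-\frac53\le\frac6{\pi^2}-\frac23<0 .$$

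Let $m=2$. Since $k\sin\theta/\theta=\sin\theta/\theta-\cos\theta\le4/3$, equation (19) gives $J>\frac13-\frac43\kappa$. So $J>0$ for $\kappa\le1/4$. As $\kappa\to\infty$, Laplace's method gives $h\to1$, $\mathbb Ek/V\to1/3$ and $Q\to2/3$, whence $J\to-2/3$. ∎

We have proved monotonicity at every sample size only in the cap of Theorem 4, whose radius we have not computed. Theorem 9 suggests the following, which remains open.

**Conjecture 10.** For $m\ge3$, every Fisher distribution on $\mathbb S^m$ satisfies $\mathfrak m_n<\mathfrak m_{n+1}$ for all $n\ge1$.
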